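# Learn to Steer Before Learning to Match: The Planner's Head Start in Markov Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov matching markets of Min et al. (2022), the planner is scored by the value of the stable matchings that its policy makes available. The agents are scored by the matchings actually formed. We ask whether the planner can finish learning first. With $n$ agents per side and unstructured utilities, the agents need $\Omega(n)$ episodes. We prove that the planner reaches any fixed per-capita regret $\epsilon$ in $o(n)$ episodes of noisy feedback, and that it cannot save more than a factor $(\log n)^{O(\epsilon)}$. If each agent has at most $\Delta$ profitable partners, for a large constant $\Delta$, the saving is polynomial: $n^{1-\Delta^{-\Theta(1/\epsilon)}}$ episodes are necessary and sufficient.

## 1 Introduction

A matching platform decides who is matched with whom, and it also chooses the conditions under which matching takes place. Min et al. (2022) model both decisions in a *Markov matching market* and assign a regret to each. The agents' regret measures the instability of the implemented matchings. The planner's regret is measured in a *pseudo-reward*, the welfare of a stable matching under the chosen conditions.

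Their algorithm estimates the pseudo-reward by learning the utilities of individual pairs. The planner therefore waits for the same information as the agents, although it needs only one number for each context and action. This raises a question.

> Can the planner learn a near-optimal policy before there is enough data to find a good matching?

As an illustration, take a labor platform that is comparing two contract formats. Each worker suits only a few of the $n$ firms and can try one firm per day. After $o(n)$ days, almost nobody has met a suitable partner. Can the platform already tell which format will produce more welfare once the market has sorted itself out?

There are three obstacles. First, the data contain almost none of the optimal matching, so its value must be extrapolated. Second, each agent meets one partner per step, whereas sublinear matching algorithms rely on inspecting all partners of a few agents. Third, removing noise by repetition costs a factor $\log n$. As we show, that is more than the entire saving available.

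The answer is nevertheless yes. Our contributions are the following.

- For arbitrary bounded utilities, the planner learns in $o(n)$ episodes, while the agents need $\Omega(n)$. The main step shows that the maximum matching weight of *any* bipartite graph with bounded weights can be estimated to within $\epsilon n$ from a vanishing random fraction of its edges.
- Every adaptive planner needs $n/(\log n)^{O(\epsilon)}$ episodes. Hence no fixed power of $\log n$ can be saved at all accuracies.
- For markets of degree $\Delta$, the planner's learning time is $n^{1-\Delta^{-\Theta(1/\epsilon)}}$.

## 2 Related Work

Jagadeesan et al. (2021) introduced Subset Instability for the assignment game of Shapley and Shubik (1971). For a static unstructured market their regret is $\widetilde O(n^{3/2}\sqrt K)$ after $K$ rounds, which is optimal up to logarithms. That bound, like those of Min et al. (2022) with one-hot features, is trivial when $K\le n$. The idea that an optimal value can be cheaper to learn than an optimal policy appears in Kong et al. (2020), for linear contextual bandits.

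The closest statistical result is due to Kapralov et al. (2020). For a graph with $m$ edges, they estimate the matching size within a constant factor from $m$ random edge samples, and they show that $m^{1-o(1)}$ samples are needed. This leaves open whether a vanishing fraction can suffice. Our lower bound concerns small additive errors rather than arbitrary constant factors. It is within a small power of $\log n$ of linear, and it allows adaptive sampling.

With unrestricted pair queries, additive error $\epsilon n$ is attainable in $n^{2-\Omega_\epsilon(1)}$ queries (Bhattacharya et al., 2023; see also Beretta and Rubinstein, 2023; Azarmehr et al., 2025). Theorem 5.2 shows that this polynomial saving disappears when the cost is the number of matchings queried. In graphs of degree $\Delta$, the adjacency-list query complexity is $\Delta^{\Theta(1/\epsilon)}$ (Behnezhad et al., 2023; Cohen and Roghani, 2026). Our hard instance borrows the layered augmenting paths of Behnezhad et al. Their bound does not imply ours, because a planner sees so many neighborhoods that it can detect very small differences between their laws. We need those laws to agree exactly.

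We use several established techniques:

- the containers of Kleitman and Winston (1982), with a pigeonhole over scales as in Alon et al. (2000);
- the simulation of local algorithms (Parnas and Ron, 2007);
- moment matching and complex-analytic extrapolation, from work on estimating the unseen (Valiant and Valiant, 2011; Polyanskiy et al., 2017; Wu and Yang, 2019);
- local expansions of the matching polynomial (Abért et al., 2016; Barvinok, 2016) and inverse-probability subgraph counts (Klusowski and Wu, 2018);
- a design argument in the style of Kiefer and Wolfowitz (1960), and R-max planning (Brafman and Tennenholtz, 2002).

## 3 Preliminaries

### 3.1 Markov Matching Markets

Let $I$ and $J$ be the two sides of the market, with $|I|=|J|=n$. Fix a horizon $H$, a finite context set $\mathcal C$, and a finite set $\Upsilon$ of at least two actions. Each of $K$ episodes starts from the same context.

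At step $h$ in context $C$, the planner chooses an action $e$, a matching, and transfers that sum to zero. The two members of a matched pair $(i,j)$ receive unknown utilities in $[-\frac12,\frac12]$. Their sum is the *surplus* $w_h(C,e)_{ij}$. Unmatched agents receive zero utility. The next context is drawn from an unknown law $P_h(\cdot\mid C,e)$.

The utilities of matched agents are observed with noise. We assume that the errors in the observed surpluses are independent, centered and 1-subgaussian, with a fixed law for each $(h,C,e,i,j)$. Up to scaling, this is the model of Min et al. (2022) with one-hot features. A matrix has *degree* $\Delta$ if each row and column has at most $\Delta$ positive entries. A market has degree $\Delta$ if all its surplus matrices do.

Write $\nu(w)$ for the maximum weight of a matching in $w$. A *cover* of $w$ is a vector $y\ge0$ on $I\cup J$ with $y_i+y_j\ge w_{ij}$ for all pairs. By duality, $\nu(w)$ is the minimum of $|y|=\sum_v y_v$ over covers. A matrix with entries in $\{0,\dots,L\}$ has an optimal cover with entries in the same set.

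### 3.2 Regrets and Learning Times

The pseudo-reward is $\bar r_h(C,e)=\nu(w_h(C,e))\in[0,n]$. Let $\bar V^\star$ be the optimal value of the MDP with these rewards.

The Subset Instability $\mathrm{SI}$ of an outcome is the maximum, over sets of agents, of the weight of their best internal matching minus their total utility and transfers. Taking all agents shows that $\mathrm{SI}$ is at least $\nu(w)$ minus the implemented surplus. The two expected regrets are
$$
R^P(K)=K\bar V^\star-\mathbb E\sum_{t\le K}\sum_{h\le H}\bar r_h(C_h^t,e_h^t),
\qquad
R^M(K)=\mathbb E\sum_{t\le K}\sum_{h\le H}\mathrm{SI}_h^t .
$$

**Definition 3.1 (Learning times).** $K^P(n,\epsilon)$ is the least $K\ge1$ for which some algorithm has $R^P(K)\le\epsilon HnK$ on every market. $K^M(n,\epsilon)$ is defined in the same way from $R^M$. A subscript $\Delta$ restricts the definition to markets of degree $\Delta$.

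Unless stated otherwise, $n\to\infty$ with $H,\mathcal C,\Upsilon,\Delta$ and all accuracy parameters fixed, and $O(\cdot)$ may depend on them. We write $\log^{(t)}$ for the $t$-fold iterated natural logarithm.

## 4 Method: Planning from Market Values

An *$(M,\gamma)$-estimator* implements at most $M$ matchings on one unknown matrix $w$. It then outputs a number in $[0,n]$ that is within $\gamma n$ of $\nu(w)$ with probability $1-o(1)$, uniformly over the matrices under consideration. Any such estimator gives a planner.

**Algorithm 1.**

1. For each triple $(h,C,e)$, let a separate copy of the estimator choose the matchings on the first $M$ visits, with zero transfers.
2. After $M$ visits, call the triple *finished*. Record the estimate $\hat r$ and the empirical transition law $\hat P$. Later matchings at this triple may be chosen by any rule.
3. Before each episode, set $V_{H+1}=0$ and work backward. Put $Q_h=\hat r+\hat PV_{h+1}$ at finished triples and $Q_h=(H-h+1)n$ at the others, with $V_h=\max_eQ_h$. Act greedily.

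**Proposition 4.1 (proof in A.1).** Given an $(M,\gamma)$-estimator with $M\to\infty$, Algorithm 1 satisfies
$$R^P(K)\le(2\gamma+o(1))HnK+|\mathcal C||\Upsilon|H^2nM .$$

## 5 Theoretical Results

Fix $0<\epsilon\le1/10$. Each theorem holds for all sufficiently large $n$.

**Theorem 5.1 (Agents).** $K^M(n,\epsilon)\ge K_1^M(n,\epsilon)>n/10$.

This is a routine search bound, and it serves as the baseline for the two main results.

**Theorem 5.2 (Planner, arbitrary markets).**
$$\frac{n}{(\log n)^{75\epsilon}}\;\le\;K^P(n,\epsilon)\;\le\;\frac{n}{\log^{(\lceil52/\epsilon\rceil)}n}.$$

**Theorem 5.3 (Planner, bounded degree).** For every $\Delta\ge\Delta_0(\epsilon)$,
$$n^{1-\Delta^{-1/(40\epsilon)}}\;\le\;K^P_\Delta(n,\epsilon)\;\le\;n^{1-\Delta^{-21/\epsilon}}.$$

The lower bounds hold with surpluses in $\{0,1\}$, no noise, and known transitions.

The planner's head start costs the agents little. The estimation phases create $O(nM)=o(n^2)$ instability in total. By the proof of Theorem 5.1, every algorithm incurs $\Omega(n^2)$ in its first $n/10$ episodes on some market.

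The two bounds in Theorem 5.2 do not match. Its upper bound is an asymptotic statement about information, and we make no claim of computational efficiency for it.

## 6 Proof Sketch

For a matrix $W$, let $W_p$ keep each entry independently with probability $p$ and replace the others by zero.

### 6.1 Markets of Bounded Degree

At bounded degree, $\nu$ is close to a sum of contributions from small connected subgraphs. These contributions can be estimated without bias.

**Lemma 6.1 (proof in B.1).** Let $0<\gamma<1$ and $B=\lceil4\Delta(\Delta+1)^{1/\gamma}\rceil+1$. Matrices of degree $\Delta$ admit an $(n^{1-1/(3B)},6\gamma)$-estimator.

### 6.2 Arbitrary Markets

Fix an integer $L\ge2$, and first consider a noiseless matrix $W\in\{0,\dots,L\}^{I\times J}$. If $W$ is sparse on average, we extrapolate analytically in the sampling rate. Put $G(D)=\exp\exp(D^{12})$.

**Lemma 6.2 (Extrapolation; proof in B.2).** Let $D$ be an integer that is large in terms of $L$, and let $1/D\le p\le1/2$. There is a function $\hat\nu_D$ such that, whenever $W$ has at most $2D^2n$ positive entries,
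$$\Pr\big[\,|\hat\nu_D(W_p)-\nu(W)|>3n\,\big]\le2e^{-n/G(D)} .$$

We make a dense market sparse by paying the agents part of their stable payoffs in advance. For $z\in\{0,\dots,L\}^{I\cup J}$, define
$$W^z_{ij}=(W_{ij}-z_i-z_j)_+,\qquad\Phi(z)=|z|+\nu(W^z).$$
Fix an integral optimal cover $y^\star$ of $W$. Then
$$
\Phi(z)\ge\nu(W),\qquad
\Phi(z)=\nu(W)\ \text{ if }z\le y^\star,\qquad
\Phi(z')\le\Phi(z)+|z'|-|z|\ \text{ if }z'\ge z. \tag{1}
$$
The first relation follows from $W_{ij}\le z_i+z_j+W^z_{ij}$. The second holds because $y^\star-z$ covers $W^z$. The third is monotonicity of $\nu$.

We do not know $y^\star$, but a short list of advances is enough. Given a sampled matrix $W'$, with $W'_{ij}\in\{0,W_{ij}\}$, call $z$ *$D$-thin* if $(W')^z$ has degree $D$.

**Lemma 6.3 (Short lists; proof in B.3).** Let $1\le D_0<\dots<D_L$. From $W'$ alone one can construct families $\mathcal F_0,\dots,\mathcal F_{L-1}$ such that:

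1. every member of $\mathcal F_r$ is $D_r$-thin;
2. $\log|\mathcal F_r|\le Ln\log(eD_{r+1})/D_{r+1}$;
3. some member $z$ of some family has $\Phi(z)\le\nu(W)+n$.

Sparsity is governed by $D_r$, while the length of the list is governed by $D_{r+1}$. We may take $D_{r+1}$ far larger than $G(D_r)$, so Lemma 6.2 survives a union bound over the list.

**Proposition 6.4 (Value from a vanishing sample; proof in B.4).** Let $p=2/\lfloor\log^{(3L)}n\rfloor$. There is an estimate computed from $W_p$ that is within $4n$ of $\nu(W)$ with probability $1-o(1)$, uniformly over $W\in\{0,\dots,L\}^{I\times J}$.

To handle noise, note that overestimating a surplus does harm only when the estimate exceeds $y_i^\star+y_j^\star$. We maintain a set of plausible covers and measure precisely only where they are likely to be exceeded.

**Lemma 6.5 (Noise; proof in B.5).** Arbitrary matrices in $[-1,1]^{I\times J}$ admit an $(M,8/L)$-estimator with $M=O\big(n/\sqrt{\log^{(3L)}n}\big)$.

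### 6.3 Two Markets That Look Alike

Fix $\ell\ge2$ and put $m=2\ell$. Let $k$ be a large integer and $d=k^4$. In this subsection and its proofs, $o(1)$ refers to $k\to\infty$, uniformly in $n\ge d$.

By Lemma C.3, there are laws $\mu_0,\mu_1$ on $[0,1]$ with the same first $k$ moments, such that $\mu_0(\{0\})=1-o(1)$ and $\mu_1$ is supported on $[k^{-3},1]$. Let $\bar a$ be their common mean. We define two laws $\mathsf P_0,\mathsf P_1$ on surplus matrices.

**Types.** Each agent independently receives a type $\sigma=(q,a_1,\dots,a_m)$. The *label* $q$ is uniform on $[m]$. Given $q$, the coordinates are independent and have law $\mu_0$, with two exceptions:

- if $q\ge3$, then $a_{q-2}\sim\mu_1$;
- under $\mathsf P_1$ only, if $q=m$, then $a_{m-1}\sim\mu_1$.

Put $x_r=a_r-\bar a$ and $\chi(\sigma)=\sum_{r<q}x_r$. The agent's *mark* is $\min(q,3)$.

**Compatibility.** Given the types, each pair is independently *compatible* with probability $\kappa(\sigma,\sigma')/(4m)\in[0,1]$, where
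$$
\kappa(\sigma,\sigma')=\begin{cases}a_{q'}&q>q',\\ a'_q&q<q',\\ 2m-\chi(\sigma)-\chi(\sigma')&q=q'.\end{cases}
$$

**Surplus.** Independently, draw a bipartite graph $\mathcal G$ containing each pair independently with probability $d/n$. Delete all edges at agents of degree above $2d$, and call the remaining edges *candidates*. Set $w_{ij}=1$ if $(i,j)$ is a compatible candidate, $i$ does not have label 2, and $j$ does not have label 1. Otherwise set $w_{ij}=0$. Each partner has utility $w_{ij}/2$. The matrix has degree $2d$.

**Lemma 6.6 (Values differ; proof in B.6).** With probability $1-o(1)$, we have $\nu(w)\le(1-2/m+o(1))n$ under $\mathsf P_0$ and $\nu(w)\ge(1-1/m-o(1))n$ under $\mathsf P_1$.

We give the learner extra information. It sees every mark. For each pair it matches, it sees whether the pair is a candidate and, if so, whether it is compatible. A candidate that has been matched is *discovered*.

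**Lemma 6.7 (Small trees agree; proof in B.7).** For any fixed bipartite tree on fewer than $k^\ell$ agents, the joint law of its marks and edge compatibilities is the same under $\mathsf P_0$ and $\mathsf P_1$.

**Lemma 6.8 (Only small trees are seen; proof in B.8).** Suppose an adaptive learner implements at most $k^{-10}n^{1-2/k^\ell}$ matchings. With probability $1-o(1)$, the discovered edges form a forest whose components have fewer than $k^\ell$ agents.

## 7 Conclusion

The planner of a Markov matching market can learn asymptotically sooner than its agents, with no structure on the utilities. Its head start is polynomial at bounded degree. In general it is unbounded but at most $(\log n)^{O(\epsilon)}$. Its exact order for arbitrary markets remains undetermined here.

## A Proof of the Main Theory

### A.1 Proof of Proposition 4.1

Draw in advance the observations and transitions for the first $M$ visits to each triple. With probability $1-o(1)$, every triple has $|\hat r-\bar r|\le\gamma n$ and $\|\hat P-P\|_1\le M^{-1/3}$. The complementary event contributes $o(HnK)$ to the regret.

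Fix an episode with greedy policy $\pi$, and put $\delta_h=\bar r_h+P_hV_{h+1}-Q_h$. On the good event, $|\delta_h|\le(\gamma+HM^{-1/3})n$ at finished triples. At unfinished triples, $-Hn\le\delta_h\le0$. Let $\pi^\star$ be an optimal policy and $\bar V^\pi$ the pseudo-value of $\pi$. Telescoping from the initial context gives
$$\bar V^\star-V_1\le\mathbb E_{\pi^\star}\sum_h\delta_h,\qquad V_1-\bar V^\pi=-\mathbb E_\pi\sum_h\delta_h .$$
So the episode's regret is at most $(2\gamma+o(1))Hn$, plus $Hn$ times its expected number of visits to unfinished triples. There are at most $|\mathcal C||\Upsilon|HM$ such visits overall. ∎

### A.2 Proof of Theorem 5.1

For each $h$, take an independent uniform permutation matrix as the surplus for all contexts and actions. Split it equally between the partners and add no noise. Fix $h$, the other permutations, and the learner's randomness. Let $K\le n/10$ and $s=\lceil n/3\rceil$.

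Suppose at least $s$ agents of $I$ ever meet their planted partners. Record the first $s$ of them, breaking ties by index, together with the episodes of their first meetings. Replaying the learner from this record recovers their partners. The event therefore has probability at most
$$\binom ns K^s\frac{(n-s)!}{n!}\le\Big(\frac{eK}{s}\Big)^s=o(1).$$
Outside this event, every implemented matching has surplus below $n/3$, whereas $\nu=n$. Thus $R^M(K)\ge HnK/2$ on some market. ∎

### A.3 Proof of Theorems 5.2 and 5.3

**Upper bounds.** For Theorem 5.2, apply Lemma 6.5 with $L=\lceil17/\epsilon\rceil$. Then $16/L<\epsilon$ and $3L+1\le52/\epsilon$.

For Theorem 5.3, apply Lemma 6.1 with $\gamma=\epsilon/20$. Then $12\gamma<\epsilon$, and $3B<\Delta^{21/\epsilon}$ for large $\Delta$.

In both cases $M=o(K)$ when $K$ is the integer part of the claimed bound. Proposition 4.1 then gives $R^P(K)\le\epsilon HnK$.

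**Lower bounds.** Take $\ell=\lfloor1/(5\epsilon)\rfloor$, so that $\ell\ge2$ and $\ell>2/(15\epsilon)$. Let the context never change. At each step, an independent fair bit assigns a draw from $\mathsf P_1$ to one of two fixed actions and an independent draw from $\mathsf P_0$ to the other. Any further actions have zero surplus. Suppose that
$$K\le k^{-10}n^{1-2/k^\ell}. \tag{2}$$

Fix the learner's randomness. The probability of a transcript consistent with the learner is a product over the random matrices. Each matrix contributes two factors. One is the probability of the observed candidate statuses, which is the same under $\mathsf P_0$ and $\mathsf P_1$. The other is the probability of the marks and observed compatibilities, which factorizes over the discovered components, isolated agents included.

By Lemma 6.7, the probability does not depend on the bits when all components are trees on fewer than $k^\ell$ agents. By Lemma 6.8, such transcripts have total probability $1-o(1)$. Hence each chosen action is the $\mathsf P_1$ action with probability at most $1/2+o(1)$. Lemma 6.6 now shows that the average of $R^P(K)$ over the random market is at least
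$$\Big(\frac1{4\ell}-o(1)\Big)HnK>\epsilon HnK$$
once $k$ is large.

For Theorem 5.2, take $k=\lceil(\log n)^{1/\ell}\rceil$. The right side of (2) is then $\Omega(n/(\log n)^{10/\ell})$, and $10/\ell<75\epsilon$.

For Theorem 5.3, take $k=\lfloor(\Delta/2)^{1/4}\rfloor$, so that the market has degree $\Delta$. For large $\Delta$ we have $k\ge\Delta^{1/5}$ and $2/k^\ell<\Delta^{-1/(40\epsilon)}$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 6.1

Imagine averaging $\lceil6\gamma^{-2}\log n\rceil$ observations of every pair. Let $\tilde w_{ij}$ be zero if the average is at most $\gamma$, and otherwise the average clipped at 1. With probability $1-o(1)$, every average is within $\gamma$ of its mean. Then $\tilde w$ has degree $\Delta$, and $|\nu(\tilde w)-\nu(w)|\le2\gamma n$. Condition on such a $\tilde w$.

We actually measure only an independent sample of pairs, at rate $p=n^{-1/(2B)}$. With probability $1-o(1)$, each agent is in at most $2pn$ sampled pairs, so the sample splits into at most $2pn$ matchings. We thus observe $\tilde w_p$ within $O(pn\log n)\le n^{1-1/(3B)}$ rounds.

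Let $E$ be the set of positive entries of $\tilde w$, and put $\lambda=(\Delta+1)^{1/\gamma}$. For $F\subseteq E$, Lemma C.2 gives
$$Z_F(t):=\sum_{\text{matchings }X\subseteq F}t^{|X|}\lambda^{\tilde w(X)}=\prod_i\big(1+\theta_i(F)t\big),\qquad0<\theta_i(F)\le B-1,$$
with at most $n$ factors. There are at most $(\Delta+1)^n$ matchings in $E$, so
$$\nu(\tilde w)\le\log_\lambda Z_E(1)\le\nu(\tilde w)+\gamma n.$$

For $\theta\in[0,B-1]$ we have
$$\log(1+\theta)=\log B-\sum_{j\ge1}\frac1j\Big(1-\frac{1+\theta}B\Big)^j,$$
and the terms of the sum with $j>B$ total between 0 and 1. Drop these terms and subtract the resulting value at zero. This gives a polynomial $P$ of degree $B$, with $P(0)=0$, that is within 1 of $\log(1+\theta)$. Put $\Lambda(F)=\sum_iP(\theta_i(F))$. Then
$$|\Lambda(E)/\log\lambda-\nu(\tilde w)|\le\gamma n+n/\log\lambda\le3\gamma n .$$

By Möbius inversion, $\Lambda(E)=\sum_{S\subseteq E}c(S)$, where $c(S)=\sum_{F\subseteq S}(-1)^{|S\setminus F|}\Lambda(F)$. By Newton's identities, $\Lambda(F)$ has degree at most $B$ in the edge indicators of $F$. It is also additive over connected components. Hence $c(S)=0$ unless $S$ is connected and $|S|\le B$. The remaining coefficients are $O(1)$, and each is computable from the weights in $S$.

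The sum of $c(S)p^{-|S|}$ over fully sampled sets $S$ is unbiased for $\Lambda(E)$. Only $O(n)$ pairs of nonzero terms share an edge, and each such pair has covariance $O(p^{-B})$. The variance is therefore $O(n^{3/2})$. Divide the sum by $\log\lambda$ and apply Chebyshev's inequality. ∎

### B.2 Proof of Lemma 6.2

**A local statistic.** Call an agent *heavy* in $W$ if it has more than $D^3$ positive entries. Let $W^\circ$ be $W$ with all entries at heavy agents set to zero. The convex function
$$\Psi(y)=|y|+\sum_{i,j}(W^\circ_{ij}-y_i-y_j)_+,\qquad y\in[0,L]^{I\cup J},$$
has minimum $\nu(W^\circ)$. It has a subgradient with coordinates $1-\#\{u:W^\circ_{uv}>y_u+y_v\}$, each of size at most $D^3$.

Run projected subgradient descent from zero with step size $L/D^7$, and let $\bar y$ be the average of the first $T=D^8$ iterates. Put $\Lambda(W)=\Psi(\bar y)$. By Lemma C.4, this exceeds $\nu(W^\circ)$ by at most $2Ln/D$. Under the hypothesis of the lemma, at most $4n/D$ agents are heavy. So for $D\ge4L$,
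$$|\Lambda(W)-\nu(W)|\le n. \tag{3}$$

Write $\Lambda=\sum_v\Lambda_v$, where
$$\Lambda_v=\bar y_v+\tfrac12\sum_u(W^\circ_{uv}-\bar y_u-\bar y_v)_+\in[0,D^4].$$
The term $\Lambda_v$ depends only on the entries of $W^\circ$ at agents within distance $T$ of $v$, in the graph of positive entries of $W^\circ$. Let $N=e^{D^9}$. Two facts hold for every input matrix.

- A breadth-first search computes $\Lambda_v$ while reading at most $(D^3+1)^{T+2}\le N$ *positive* entries. The search abandons an agent as soon as it finds $D^3+1$ positive entries there.
- Changing one entry changes $\Lambda$ by at most $D^4N$. Indeed, $W^\circ$ changes only at the two endpoints, and at most $N$ agents lie within distance $T+1$ of them in the old or new graph.

**Analytic continuation.** Fix $W$ and put $f(q)=\mathbb E\Lambda(W_q)/n$, a polynomial in $q$. The search is a decision tree on the coins that retain the positive entries of $W$. A leaf with $a$ heads and $b$ tails has probability $q^a(1-q)^b$, and $a\le N$. For complex $q$ with $|1-q|\le1-p/2$,
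$$|q|^a|1-q|^b\le(4/p)^N(p/2)^a(1-p/2)^b .$$
The leaf probabilities at rate $p/2$ sum to one. Hence $g(\xi)=f(1-(1-p/2)\xi)$ is bounded on the closed unit disc by $A=2D^4(4D)^N$.

Let $s=\lceil4D\log A\rceil\le e^{D^{10}}$. For $j\in[s]$, put $\xi_j=1-p/4-jp/(4s)$. Then $g(\xi_j)=f(q_j)$, where $q_j=1-(1-p/2)\xi_j\in(0,p]$.

The function $\beta(\xi)=\prod_j(\xi-\xi_j)/(1-\xi_j\xi)$ has modulus one on the unit circle. The residue theorem gives
$$
\frac1{2\pi i}\oint_{|\xi|=1}\frac{g(\xi)\beta(0)}{\xi\beta(\xi)}\,d\xi=f(1)-\sum_jc_jf(q_j),
\qquad c_j=-\frac{\beta(0)}{\xi_j\beta'(\xi_j)} .
$$
The left side has modulus at most $A|\beta(0)|\le Ae^{-ps/4}\le1$. Also $|\beta(0)/\xi_j|\le1$ and $|\beta'(\xi_j)|\ge(p/(4s))^{s-1}$, so $\sum_j|c_j|\le\exp\exp(D^{11})$.

**The estimator.** Obtain $W_{q_j}$ by thinning $W_p$ further, and set
$$\hat\nu_D(W_p)=\sum_jc_j\,\mathbb E[\Lambda(W_{q_j})\mid W_p].$$
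Its mean is within $n$ of $nf(1)=\Lambda(W)$. It depends on at most $2D^2n$ independent coins, each of which changes it by at most $D^4N\exp\exp(D^{11})$. By McDiarmid's inequality, it deviates from its mean by more than $n$ with probability at most $2e^{-n/G(D)}$. Combine this with (3). ∎

### B.3 Proof of Lemma 6.3

Start from $z=0$. While $(W')^z\ne0$, take the first agent $v$ with the most positive entries in $(W')^z$, and ask whether $y^\star_v>z_v$.

- If the answer is yes, increase $z_v$ by one.
- If it is no, increase $z_u$ by one for every $u$ with $(W')^z_{uv}>0$.

The process preserves $z\le y^\star$. In the second case $z_v=y_v^\star$, so each affected $u$ had $z_u<W_{uv}-y^\star_v\le y^\star_u$. Since $|y^\star|\le Ln$, there are at most $Ln$ steps.

Let $z^r$ be the first $D_r$-thin state. Before this state, each negative answer increases $|z|$ by more than $D_r$, so there are at most $Ln/D_r$ negative answers. Their positions, together with $W'$, determine $z^r$.

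Now try every subset of $[Ln]$ of size at most $Ln/D_r$ as the set of negative answers. Let $\mathcal Z_r$ collect the first $D_r$-thin states of these runs. Each run terminates within $\{0,\dots,L\}^{I\cup J}$, because only coordinates below $L$ are increased. The family $\mathcal Z_r$ depends only on $W'$, contains $z^r$, and has at most $(eD_r)^{Ln/D_r}$ members.

For each $z\in\mathcal Z_{r+1}$, choose a $D_r$-thin vector $z'\ge z$ with $|z'|$ as small as possible. One exists because the constant vector $L$ is thin. Let $\mathcal F_r$ consist of these vectors. Properties 1 and 2 follow.

Finally, $z^L\le\dots\le z^0\le y^\star$, so $|z^r|-|z^{r+1}|\le n$ for some $r<L$. By minimality, the vector $z'\in\mathcal F_r$ chosen for $z^{r+1}$ has $|z'|\le|z^r|$. By (1), $\Phi(z')\le\Phi(z^{r+1})+n=\nu(W)+n$. ∎

### B.4 Proof of Proposition 6.4

Put $D_0=\lfloor\log^{(3L)}n\rfloor$ and $D_{r+1}=\lceil G(D_r)^2\rceil$. For large $n$ we have $D_{r+1}\le\exp\exp\exp(D_r)$, so $D_L\le n$.

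The union of two independent samples of rate $1/D_0$ has rate at most $p$. We can therefore simulate two such samples, $W'$ and $W''$, from $W_p$. Build the families of Lemma 6.3 from $W'$.

Suppose $W^z$ has more than $2D_r^2n$ positive entries. The expected number retained in $W'$ then exceeds $2D_rn$. If $z$ is $D_r$-thin, at most $D_rn$ are retained, and this has probability at most $e^{-D_0n/4}$. Take a union bound over $r$ and all $(L+1)^{2n}$ vectors $z$. With probability $1-o(1)$, for every $r$ and every $z\in\mathcal F_r$, the matrix $W^z$ has at most $2D_r^2n$ positive entries.

Condition on such a $W'$. Each $(W'')^z$ is a sample of $W^z$ at rate $1/D_0\ge1/D_r$. Output
$$\min_{r<L}\ \min_{z\in\mathcal F_r}\Big(|z|+\hat\nu_{D_r}\big((W'')^z\big)\Big).$$
For large $n$ we have $\log|\mathcal F_r|\le n/(2G(D_r))$ and $G(D_r)\le\sqrt n$. By Lemma 6.2, every term is within $3n$ of the corresponding $\Phi(z)$, except with total probability at most $2Le^{-\sqrt n/2}$. The claim follows from (1) and property 3. ∎

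### B.5 Proof of Lemma 6.5

Let $W_{ij}=\max(0,\lceil Lw_{ij}\rceil)$, so that $0\le\nu(W)-L\nu(w)\le n$. Let $y^\star$ be an integral optimal cover of $W$. An *item* is a triple $a=(i,j,l)$ with $l\in[L]$. For a vector $y$, put $U_y=\{(i,j,l):l>y_i+y_j\}$.

**A sequential test.** Put $\rho=8^{-4}/L$ and $b=\lceil32L^2\log(1/\rho)\rceil$. Phase $t\ge1$ of the test for $a$ takes $b8^t$ fresh observations of $Lw_{ij}$. It fails if their mean is below $l-1+2^{-t}$. Let $\tau_a$ be the first failed phase, and put $g_a=\Pr[\tau_a=\infty]$.

In phase $t$, a deviation of at least $2^{-t-2}$ in a given direction has probability at most $\exp(-b2^t/(32L^2))\le\rho^t$. This has three consequences.

- (a) If $l\le W_{ij}-1$, then $Lw_{ij}>l$, so $g_a\ge1-2\rho\ge1-1/L$.
- (b) If $a\in U_{y^\star}$, then $Lw_{ij}\le l-1$, so $\Pr[\tau_a>t]\le\rho^t$.
- (c) For every item, $\Pr[\tau_a=t+1]\le\rho^t$.

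For (c), compare $Lw_{ij}$ with the midpoint of the thresholds of phases $t$ and $t+1$. Below the midpoint, passing phase $t$ requires such a deviation. Above it, failing phase $t+1$ does.

The test *of depth $t$* stops at the first failure or after phase $t$, and accepts if no phase has failed. It accepts with probability at least $g_a$. By (c), it uses $O(1+g_a8^t)$ observations in expectation.

**Stages.** Let $p$ be as in Proposition 6.4. We run $O(\log n)$ stages, with a rate $q$ that starts in $(1/(2n),1/n]$ and doubles until it equals $p$. Some agents will be permanently retired. Pairs and items with no retired agent are *active*.

Each stage begins with a set $Y\subseteq\{0,\dots,L\}^{I\cup J}$ satisfying
$$
y^\star\in Y,\qquad\sum_{a\in U_y\text{ active}}g_a\le48L^2n/q\quad\text{for all }y\in Y. \tag{4}
$$
Initially the set of all vectors qualifies, since there are $Ln^2$ items. A stage has four steps.

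*Step 1: choose depths.* Let $\alpha$ maximize $\sum_a\log(1+n\alpha_a)$ over the convex hull of the indicator vectors of $U_y$, for $y\in Y$. Give item $a$ depth $t_a=1+\lceil\log_{4096}(1+n\alpha_a)\rceil$. First-order optimality gives
$$\sum_{a\in U_{y^\star}}\frac1{1+n\alpha_a}\le\sum_a\frac{\alpha_a}{1+n\alpha_a}\le Ln .$$
Since $\rho^{t_a}\le\rho/(1+n\alpha_a)$, it follows that
$$\sum_{a\in U_{y^\star}}\rho^{t_a}\le n/4096. \tag{5}$$

To *test a pair* means to run its $L$ tests at these depths. Since $8^{t_a}\le64(1+n\alpha_a)^{1/4}$, this always takes $O(n^{1/4})$ observations. Let $c_{ij}$ be the expected number, with $c_{ij}=0$ for inactive pairs. Averaging (4) gives $\sum_{a\text{ active}}g_a\alpha_a=O(n/q)$. By concavity,
$$\sum_{i,j}c_{ij}=O\Big(n^2+\sum_{a\text{ active}}(ng_a\alpha_a)^{1/4}\Big)=O(n^2q^{-1/4}). \tag{6}$$

*Step 2: retire costly agents.* Put $c_v=\frac1n\sum_uc_{uv}$. Test the active pairs in $\lceil n^{2/3}\rceil$ independent uniform perfect matchings, which takes $O(n^{11/12})$ rounds. By Hoeffding's inequality, the average numbers of observations estimate every $c_v$ within 1, except with probability $e^{-\Omega(n^{1/6})}$.

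Retire each agent whose estimate exceeds $2q^{-1/2}$. By (6), this retires $O(nq^{1/4})$ agents. The others have $c_v\le3q^{-1/2}$.

*Step 3: sample.* Select each active pair independently with probability $q$ and test it afresh. The number of observations involving an agent is a sum of independent variables of size $O(n^{1/4})$, with mean at most $3n\sqrt q$. Since $n\sqrt q\ge\sqrt{n/2}$, all these numbers are at most $6n\sqrt q$, except with probability $e^{-\Omega(n^{1/4})}$.

In each round, implement a maximal matching of the selected pairs that still need observations. While a pair is unfinished, one of its two agents is busy in every round. So the step takes at most $12n\sqrt q$ rounds.

*Step 4: update.* Let the new $Y$ contain every vector $y$ for which $U_y$ has at most $n$ items accepted in Step 3. By (b), (5) and Lemma C.1, $y^\star$ qualifies except with probability $2^{-n}$. This would hold even if every active pair were tested.

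Suppose instead that $y$ violates the inequality in (4) at rate $2q$. Its count is a sum over pairs of independent variables in $[0,L]$, with mean at least $24L^2n$. So $y$ qualifies with probability at most $e^{-3Ln}$. There are at most $e^{2Ln}$ vectors, and a union bound gives (4) for the next stage.

**The last stage.** With probability $1-o(1)$, all stages succeed. They use $O(n\sqrt p)$ rounds and retire $O(np^{1/4})\le n/L$ agents. If the round budget is exceeded or $Y$ becomes empty, output zero.

In Step 3 of the last stage, imagine testing every active pair. Let $\widetilde W_{ij}$ be the number of accepted items of the pair, and zero for inactive pairs. The actual selection is independent of these tests, so we observe exactly $\widetilde W_p$.

Each $\widetilde W_{ij}$ is at most $y_i^\star+y_j^\star$ plus the number of that pair's accepted items in $U_{y^\star}$. Hence $\nu(\widetilde W)\le\nu(W)+n$ with probability $1-o(1)$.

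For the other direction, fix an optimal matching of $W$. Its inactive pairs have total weight at most $n$. By (a), its active pairs satisfy $\mathbb E\widetilde W_{ij}\ge W_{ij}-2$. Hoeffding's inequality gives $\nu(\widetilde W)\ge\nu(W)-4n$ with probability $1-o(1)$.

Thus $|\nu(\widetilde W)-L\nu(w)|\le4n$. Apply Proposition 6.4 to $\widetilde W_p$, divide by $L$, and clip to $[0,n]$. ∎

### B.6 Proof of Lemma 6.6

With probability $1-o(1)$, each label has $(1/m+o(1))n$ agents on each side.

Under $\mathsf P_0$, call an agent *exceptional* if $a_r\ne0$ for some $r\ne q-2$. By Markov's inequality, there are $o(n)$ exceptional agents with probability $1-o(1)$. Compatible pairs of other agents have labels of equal parity. So every positive entry has an endpoint that is exceptional, or is in $J$ with odd label at least 3, or is in $I$ with even label at least 4. These are $m-2$ label classes and $o(n)$ further agents.

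Under $\mathsf P_1$, order the labels as
$$1,3,\dots,m-1,m,m-2,\dots,4,2.$$
For consecutive labels $q,q'$, form a block from the label-$q$ agents of $I$ and the label-$q'$ agents of $J$. These $m-1$ blocks are disjoint and avoid the two excluded classes. Within each block, $\kappa\ge k^{-3}$. Given the types, its pairs are therefore compatible edges of $\mathcal G$ independently, with probability at least $k/(4mn)$.

The probability that some block has sets of at least $k^{-1/3}n$ agents on each side with no such edge between them is at most $m4^n\exp(-k^{1/3}n/(4m))=o(1)$. Otherwise, a maximal matching in each block has $(1/m-o(1))n$ edges. Finally, the expected number of agents with degree above $2d$ is at most $2ne^{-d/3}$. Deleting their edges thus loses $o(n)$ with probability $1-o(1)$. ∎

### B.7 Proof of Lemma 6.7

Give the variable $x_r$ weight $\omega_r=k^{\lceil r/2\rceil-1}$. For $s\ge1$, call label $q$ *$s$-hidden* if $\omega_q>s$. The hidden labels form a final segment of $\{3,\dots,m\}$.

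Let $\mathcal P_s$ be the space of tuples $f=(f_q)_{q\in[m]}$ of polynomials in $x$ such that:

- each $f_q$ has weighted degree at most $s$;
- all $s$-hidden labels share the same polynomial, denoted $f_*$.

We view $f$ as a function of the type. Then $\mathcal P_s\mathcal P_{s'}\subseteq\mathcal P_{s+s'}$, and the indicator of each mark lies in $\mathcal P_1$.

Write $\mathbb E_q$ for expectation given label $q$, and define $(\mathcal Kf)(\sigma)=m\,\mathbb E_{\sigma'}[(\kappa(\sigma,\sigma')-\bar a)f(\sigma')]$. Expanding the kernel gives
$$
(\mathcal Kf)_q=\sum_{r<q}x_r(\mathbb E_rf-\mathbb E_qf)+(2m-\bar a)\mathbb E_qf-\sum_{r<q}\mathbb E_q[x_rf]+\sum_{r>q}\mathbb E_r[x_qf]. \tag{7}
$$

**Claim.** If $s<k^\ell$ and $f\in\mathcal P_s$, then $\mathbb Ef$ and $\mathcal Kf$ are the same under $\mathsf P_0$ and $\mathsf P_1$, and $\mathcal Kf\in\mathcal P_s$.

The two laws differ only in the coordinate $x_{m-1}$, which has weight $k^{\ell-1}$. So $f$ and each $x_rf$ have degree at most $k$ in that coordinate. The coordinates are independent given the label, and the first $k$ moments of $\mu_0,\mu_1$ agree. This proves the first assertion.

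For the second, let $\mathbb E_*$ denote expectation when every coordinate $a_r$ has law $\mu_0$. If $q$ is hidden, then $f_*$ has degree at most $s/\omega_{q-2}<k$ in $x_{q-2}$. Moment matching gives
$$\mathbb E_qf=\mathbb E_*f_*,\qquad\mathbb E_q[x_rf]=\mathbb E_*[x_rf_*].$$
If $r$ is hidden, then $f$ does not involve the centered variable $x_r$, so $\mathbb E_{q'}[x_rf]=0$ for every $q'$. For hidden $q$, formula (7) therefore reduces to
$$(2m-\bar a)\mathbb E_*f_*+\sum_{r\text{ not hidden}}\Big(x_r(\mathbb E_rf-\mathbb E_*f_*)-\mathbb E_*[x_rf_*]\Big).$$
This is independent of $q$ and has weighted degree at most $s$. If $q$ is not hidden, then no $r<q$ is hidden, so (7) again has weighted degree at most $s$. The claim follows.

Now root the tree $T$ and fix its marks and compatibilities. Let $f_T(\sigma)$ be their probability given the type $\sigma$ of the root. This is the indicator of the root's mark times one factor for each child subtree $T'$. If the connecting edge is compatible, the factor is
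$$\frac1{4m}\Big(\frac1m\mathcal Kf_{T'}+\bar a\,\mathbb Ef_{T'}\Big).$$
Otherwise it is $\mathbb Ef_{T'}$ minus this expression. By induction and the claim, $f_T$ is the same element of $\mathcal P_{|T|}$ under both laws. One more application of the claim shows that $\mathbb Ef_T$ agrees as well. ∎

### B.8 Proof of Lemma 6.8

Put $p=k^{-10}n^{-2/k^\ell}$. Treat the matched pairs as a sequence of queries, with a fixed order inside each round. There are at most $pn^2$ queries, and at most $pn$ involve any one agent. Condition on all randomness other than $\mathcal G$.

Let $T$ be a tree or cycle with $s\ge2$ vertices, $s'$ edges, and specified sides. We show that
$$\Pr[\text{a copy of }T\text{ is discovered}]\le(d/n)^{s'}(2n\sqrt p)^s. \tag{8}$$

An embedding $\phi$ of $T$ lies in $\mathcal G$ with probability $(d/n)^{s'}$. Conditioning on this event amounts to replacing $\mathcal G$ by $\mathcal G\cup\phi(T)$. So it suffices to fix $\mathcal G$ and show that at most $(2n\sqrt p)^s$ embeddings are discovered after being added to it.

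Consider such an embedding. None of its vertices has degree above $2d$, since its edges are candidates. The candidate graph is therefore the candidate graph of $\mathcal G$ together with $\phi(T)$. Encode $\phi$ as follows.

1. For each vertex of $T$, record which of its edges is queried first. There are at most $\prod_v\deg_T(v)\le2^s$ possibilities, because the average degree is at most 2.
2. For each of the $c$ edges that are first at both endpoints, record the position of its first query in the whole sequence.
3. Each of the $s-2c$ edges that are first at only one endpoint has another endpoint that was reached earlier. Record the position of the edge's first query among the queries involving that earlier endpoint.

A decoder recovers $\phi$ by replaying the learner. The record identifies each query that locates a new vertex of $T$. Every other query to $\phi(T)$ joins two vertices that are already located. The decoder can thus answer all queries correctly. Since $c\le s/2$, we have $(pn^2)^c(pn)^{s-2c}\le(n\sqrt p)^s$, which proves (8).

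Now $2d\sqrt p=2k^{-1}n^{-1/k^\ell}$. By (8), a cycle is discovered with probability at most $\sum_{s\ge4}(2/k)^s=o(1)$. For $s=k^\ell$, there are at most $2\cdot4^s$ unlabeled trees with specified sides. One of them is discovered with probability at most
$$2\cdot4^s\cdot\frac nd\,(2d\sqrt p)^s\le2(8/k)^s=o(1).$$
Every component with at least $k^\ell$ agents contains such a tree. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Chernoff, Hoeffding, McDiarmid).** Let $S$ be a sum of independent variables in $[0,b]$. Then $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/(8b)}$. For $\mu\ge\mathbb ES$, we have $\Pr[S\ge2\mu]\le e^{-\mu/(3b)}$. For $t\ge6\,\mathbb ES$, we have $\Pr[S\ge t]\le2^{-t/b}$.

If $f$ is a function of $N$ independent variables, and changing any one changes $f$ by at most $b$, then $\Pr[|f-\mathbb Ef|\ge t]\le2e^{-2t^2/(Nb^2)}$.

**Lemma C.2 (Heilmann and Lieb, 1972).** Give the edges of a finite graph positive weights $\lambda_e$, with total at most $\Gamma$ at each vertex. Then the polynomial $\sum_Xt^{|X|}\prod_{e\in X}\lambda_e$, summed over matchings, has all its zeros in $(-\infty,-1/(4\Gamma)]$.

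**Lemma C.3 (Moment matching; cf. Wu and Yang, 2019).** For $k\ge2$, there are laws $\mu_0,\mu_1$ on $[0,1]$ with equal moments up to order $k$, such that $\mu_0(\{0\})=1-O(1/k)$ and $\mu_1([k^{-3},1])=1$.

*Proof.* Put $\eta=k^{-3}$. Let $\xi_0,\dots,\xi_k$ be the extremal points of the Chebyshev polynomial $T_k$, transported to $[\eta,1]$. Lagrange interpolation gives $P(0)=\sum_jc_jP(\xi_j)$ for every polynomial $P$ of degree at most $k$. The $c_j$ sum to one and alternate in sign. Taking $P$ to be the transported Chebyshev polynomial gives
$$\sum_j|c_j|=T_k\Big(\frac{1+\eta}{1-\eta}\Big)=\cosh(2k\operatorname{artanh}\sqrt\eta)=1+O(1/k).$$
The measures $\delta_0+\sum_{c_j<0}|c_j|\delta_{\xi_j}$ and $\sum_{c_j>0}c_j\delta_{\xi_j}$ have the same moments up to order $k$ and the same mass $1+O(1/k)$. Normalize them to obtain $\mu_0$ and $\mu_1$. ∎

**Lemma C.4 (Subgradient descent; Bubeck, 2015, Theorem 3.2).** Let $\Psi$ be convex on a compact convex set. Start projected subgradient descent within Euclidean distance $r$ of a minimizer, using subgradients of norm at most $g$ and step size $r/(g\sqrt T)$. Then the average of the first $T$ iterates has value at most $\min\Psi+rg/\sqrt T$.
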